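# Delayed Feedback in Bandits over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In kernel bandits, a feedback delay $\tau$ adds only a term of order $\tau$ to the standard regret bound (Vakili et al., 2023). For a general structured bandit, delay can instead multiply the regret. We show that convexity of the model class is enough to make the cost additive. Let $\mathcal R^*(T)$ be the minimax regret of a class over $T$ steps with immediate feedback, and let $N$ be the number of actions. For every convex class, we give an algorithm with regret
$$\mathcal O\big(\log(NT)\log(T)\,(\mathcal R^*(T)+\sqrt T+\bar\tau)\big)$$
under any unknown delay distribution with median $\bar\tau$. No dimension, information gain or covering number of the class appears. For norm balls, which include the unit ball of any bounded kernel, the bound improves to
$$\mathcal O\big(\sqrt{\log(NT)}\,(\mathcal R^*(T)+\sqrt T)+\bar\tau\big).$$
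We prove that the factors $\log N$ and $\sqrt{\log N}$ are both optimal up to powers of $\log\log N$. Without convexity, a power of $N$ is necessary.

## 1 Introduction

In a structured bandit problem, a learner makes noisy queries to an unknown reward function from a known class. The class expresses what is known in advance, such as smoothness, monotonicity or concavity. When the queries are laboratory experiments or training runs, their results arrive late, and many decisions must be made in the meantime. It is then natural to ask whether the structure can still be exploited.

Vakili et al. (2023) gave a positive answer for balls in a reproducing kernel Hilbert space (RKHS). Their algorithm has regret $\tilde{\mathcal O}(\sqrt{\Gamma_k(T)T}+\mathbb E[\tau])$, where $\Gamma_k(T)$ is the maximum information gain and $\tilde{\mathcal O}$ hides logarithmic factors. The delay term does not involve the complexity of the class. Their proof uses a special feature of kernel regression: its uncertainty depends on the query points and not on the observed values. Exploration can therefore be planned before any feedback arrives. In other classes, the most informative next query can depend heavily on the last answer, as in binary search.

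We ask which classes admit an additive delay penalty. We compare with the minimax regret $\mathcal R^*(T)$ of the class itself, so the question makes sense even when that regret is unknown. Define the *price of delay* as the minimax regret under delay $\tau$ divided by $\mathcal R^*(T)+\sqrt T+\tau$. Up to powers of $\log T$ and $\log\log N$, we obtain the following.

| Model class with $N$ actions | Worst-case price of delay |
|---|---|
| Norm balls (convex and symmetric) | $\sqrt{\log N}$ |
| Convex | $\log N$ |
| Arbitrary | at least $N^{1/3}$ |

The main result is the upper bound for convex classes. It covers classes defined by smoothness, monotonicity, concavity or submodularity, their intersections, and convex hulls of arbitrary dictionaries. It also allows side observations, as in contextual bandits, semi-bandits and censored feedback. For uniformly Hölder continuous classes on a compact domain in $\mathbb R^d$, the factor $\log N$ becomes $d\log T$.

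## 2 Background and Related Work

We first review results on delay for specific classes, and then the general theory for immediate feedback.

**Delayed feedback in multi-armed and linear bandits.** Joulani et al. (2013) gave a black-box reduction whose additive penalty grows with the number of arms. Lancewicki et al. (2021) removed this dependence using elimination. For generalised linear bandits with changing action sets, Howson et al. (2023) obtained a penalty of order $d^{3/2}\mathbb E[\tau]$. For fixed action sets, Vakili et al. (2023), Yang et al. (2023) and Schlisselberg et al. (2026) obtained dimension-free penalties. The last of these also treats arm-dependent and loss-dependent delays.

**Delayed feedback in kernel bandits and general classes.** Desautels et al. (2014) studied batched kernel bandits. Verma et al. (2022) obtained a delay term $\Gamma_k(T)\mathbb E[\tau]$, which Vakili et al. (2023) reduced to $\mathbb E[\tau]$. Takeno and Iwazaki (2026) proved an additive bound for batched Thompson sampling. Yang et al. (2023) convert batched algorithms into delayed ones by waiting at the end of each batch, a device we also use. With general function approximation, their delay term is multiplied by the eluder dimension, which can be of order $N$ for a convex class. To our knowledge, no earlier result gives a complexity-free delay term on top of the minimax regret of an arbitrary convex class.

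**Convex classes with immediate feedback.** Russo and Van Roy (2016) bound Bayesian regret through the information gained about the optimal action, and Bubeck et al. (2015) combine this with minimax duality. For convex classes, the decision-estimation coefficient characterises regret up to factors of $\log N$, under regularity conditions (Foster et al., 2021, 2022; Chen et al., 2024). The algorithms in these works update after every observation. Our Lemma 4.1 is a variant of the lower bound argument for the constrained coefficient of Foster et al. (2023). The main new ingredient is Lemma 4.2, which shows that a design computed from an outdated posterior still makes progress.

**Other tools.** Square roots of posterior masses are a standard tool in Bayesian consistency (Walker, 2004), and posterior quantiles serve as upper bounds in Kaufmann et al. (2012). For norm balls, we use the duality between moduli of continuity and linear estimators (Donoho, 1994), robust estimation from a sampled design (Camilleri et al., 2021), and designs that account for regret (Wagenmaker et al., 2021). Our lower bounds borrow hashing and dyadic search from heavy-hitter algorithms (Cormode and Muthukrishnan, 2005), and pointer chasing from communication complexity (Nisan and Wigderson, 1993). Maiti et al. (2026) proved a related separation between adaptive and non-adaptive sampling in linear bandits.

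## 3 Problem Definition

Let $\mathcal X$ be a set of $N\ge3$ actions and let $T\ge3$. An *environment* $M$ assigns to each action $x$ a distribution $M(x)$ over observations. Each observation includes a reward with mean $f_M(x)\in[-1,1]$. For a function $f$ and a distribution $p$ on $\mathcal X$, write
$$f^*=\max_x f(x),\quad \Delta_f(x)=f^*-f(x),\quad \Delta_f(p)=\mathbb E_{x\sim p}\Delta_f(x),\quad \|f\|_p^2=\mathbb E_{x\sim p}f(x)^2 .$$
The learner knows a class $\mathcal M$ containing the true environment $M$. At step $t$ it selects $X_t$, which generates a fresh observation from $M(X_t)$. Its regret is $\mathcal R(T)=\sum_{t\le T}\Delta_{f_M}(X_t)$.

A *mixture* is an environment $x\mapsto\sum_M\mu(M)M(x)$, where $\mu$ is a finitely supported distribution on $\mathcal M$.

**Assumption 3.1 (convex class).** One of the following holds.

- (a) There is a convex set $\mathcal F\subset[-1,1]^{\mathcal X}$, and $\mathcal M$ consists of the environments $x\mapsto\mathcal N(f(x),1)$ with $f\in\mathcal F$.
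- (b) Observations lie in a finite set, rewards lie in $[-1,1]$, and $\mathcal M$ contains all its mixtures.

Case (b) holds whenever the observation is a known function of the action and of a hidden state drawn from an arbitrary unknown distribution on a finite set. Our bounds do not depend on the number of possible observations.

**Assumption 3.2 (norm ball).** Case (a) holds and $\mathcal F=-\mathcal F$.

The unit ball of an RKHS with $k(x,x)\le1$ is an example.

**Delayed feedback.** The observation generated at step $t$ arrives at the end of step $t+\tau_t$, labelled with $t$.

**Assumption 3.3.** The delays $\tau_t\in\{0,1,\dots,\infty\}$ are i.i.d. and independent of all other randomness. They have a finite median $\bar\tau$, the least integer with $\Pr[\tau_t\le\bar\tau]\ge1/2$.

The delay distribution is unknown. Markov's inequality gives $\bar\tau\le2\mathbb E[\tau_t]$, and the mean may be infinite. For a constant delay $\tau$, define
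$$\mathcal R^*(T,\tau)=\inf_{\text{algorithms}}\ \sup_{M\in\mathcal M}\mathbb E[\mathcal R(T)],\qquad \mathcal R^*(T)=\mathcal R^*(T,0),\qquad r_n=\mathcal R^*(n)+\sqrt n .$$

## 4 Certificates

A general class has no posterior variance formula to guide exploration. We extract a substitute from the mere existence of a good algorithm for immediate feedback. Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance, which is jointly convex. Write $H_p^2(M,M')=\mathbb E_{x\sim p}H^2(M(x),M'(x))$.

**Lemma 4.1.** *Under Assumption 3.1, let $\bar M$ be a mixture with mean $\bar f$, and let $1\le m\le n$ be integers. There is a distribution $p$ with $\Delta_{\bar f}(p)\le r_n/m$ such that every mixture $G$ satisfies*
$$H_p^2(G,\bar M)\le\frac1{2000\,m}\quad\Longrightarrow\quad f_G^*\le\bar f^*+\frac{16\,r_n}{m}.$$
*In case (a), the conclusion already follows from $\|f_G-\bar f\|_p^2\le1/(125m)$.*

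We call $p$ an *$m$-certificate* for $\bar M$. It has low regret under $\bar M$, and it separates $\bar M$ from every mixture with a substantially better action.

Once samples are drawn from $p$, the posterior may move far from $\bar M$, and $p$ need no longer be a certificate for it. The next lemma shows that sampling from $p$ makes progress anyway.

**Lemma 4.2.** *Under Assumption 3.1, let $\mu$ be a finitely supported prior with mixture $\bar M$ and mean $\bar f$. Let $128r_n/n\le W\le2$, and let $p$ be a $\lceil128r_n/W\rceil$-certificate for $\bar M$. Draw $M\sim\mu$, and let $\mu'$ be the posterior after observing $b\ge r_n$ actions drawn independently from $p$. For every $x\in\mathcal X$ and every $v\ge\bar f^*+W/2$, the event $A=\{f_M(x)\ge v\}$ satisfies*
$$\mathbb E\sqrt{\mu'(A)}\le(1-c_1W)\sqrt{\mu(A)},\qquad c_1=10^{-6}.$$

For norm balls, certificates also give linear estimators of every function value.

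**Lemma 4.3.** *Under Assumption 3.2, let $\bar f\in\mathcal F$ and $\varepsilon>0$, and suppose that $a=r_T/(T\varepsilon)\le1/2$. Put $D(x)=\Delta_{\bar f}(x)+\varepsilon$. There are a distribution $p$ with $\Delta_{\bar f}(p)\le\varepsilon$ and functions $\psi_x:\mathcal X\to\mathbb R$ such that, for all $x\in\mathcal X$ and $f\in\mathcal F$,*
$$\|\psi_x\|_p\le192\,a\sqrt T\,D(x),\qquad \big|f(x)-\mathbb E_{X\sim p}[\psi_x(X)f(X)]\big|\le32\,aD(x).$$

## 5 Certificate Sampling with Delays

Both of our algorithms work in rounds. In a *round with design $p$ and quota $b$*, the learner draws actions independently from $p$ until $b$ observations from this round have arrived. It keeps these $b$ observations, breaking ties by the time of play, and discards the rest. No knowledge of the delays is needed.

The first algorithm maintains a posterior and an upper quantile $u_i$ for the optimal value. The width $W_i$ is the distance from $u_i$ to the best posterior mean. While the width is large, the algorithm samples from a certificate at that scale. Let $\mathcal V$ be the set of multiples of $1/T$ in $[-1,1]$.

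> **Algorithm 1 (convex classes).** Input: an integer $n\le T$ and a finitely supported prior $\mu_1$ on $\mathcal M$. For $i=1,2,\dots$:
>
> 1. Let $\bar M_i$ be the mixture given by $\mu_i$, with mean $\bar f_i$. Put $w_i(x,v)=\mu_i\{f_M(x)\ge v\}$.
> 2. Let $u_i$ be the largest $v\in\mathcal V$ with $\max_xw_i(x,v)>1/(NT)$. Put $W_i=u_i-\bar f_i^*$.
> 3. If $W_i\ge128r_n/n$, call the round *exploring* and let $p_i$ be a $\lceil128r_n/W_i\rceil$-certificate for $\bar M_i$. Otherwise let $p_i$ be a point mass at a maximiser of $\bar f_i$.
> 4. Run a round with design $p_i$ and quota $b=\lceil r_n\rceil$. Update $\mu_i$ to the posterior $\mu_{i+1}$.

The prior is a device of the algorithm, and we do not assume that the environment is drawn from it. The analysis shows that a suitable random choice of prior gives a worst-case guarantee.

The second algorithm needs no prior. Here $\ell=\log(NT)$, and $K$ is a sufficiently large absolute constant.

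> **Algorithm 2 (norm balls).** Put $\bar f_0=0$, $\varepsilon_j=4\cdot2^{-j}$ and $a_j=r_T/(T\varepsilon_j)$. For $j=0,1,\dots$:
>
> 1. If $a_j>1/(K\sqrt\ell)$, play a maximiser of $\bar f_j$ until time $T$.
> 2. Otherwise, obtain $p_j$, $D_j$ and $(\psi_x)$ from Lemma 4.3 applied to $\bar f_j$ and $\varepsilon_j$. Run a round with design $p_j$ and quota $b_j=\lceil K\ell Ta_j^2\rceil$.
> 3. For each $x$, let $\hat f(x)$ be the median-of-means estimate formed from the values $\psi_x(X)y$, where $(X,y)$ ranges over the retained actions and rewards.
> 4. Choose $\bar f_{j+1}\in\mathcal F$ with $|\bar f_{j+1}-\hat f|\le D_j/24$ pointwise. If there is none, put $\bar f_{j+1}=0$.

We make no claim that either algorithm is computationally efficient.

## 6 Analysis

We now state the regret bounds. Put $\Lambda=\log(NT)\log T$. The constants in both theorems are absolute.

**Theorem 6.1.** *Under Assumptions 3.1 and 3.3, for every $n\le T$ there is a random choice of prior, independent of the delay distribution, for which Algorithm 1 satisfies*
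$$\sup_{M\in\mathcal M}\mathbb E[\mathcal R(T)]=\mathcal O\Big(\big(\Lambda+\tfrac Tn\big)\big(\mathcal R^*(n)+\sqrt n+\bar\tau\big)\Big).$$
*In particular, $n=T$ gives regret $\mathcal O\big(\Lambda(\mathcal R^*(T)+\sqrt T+\bar\tau)\big)$.*

With symmetry, the first factor improves and the delay term carries no logarithm.

**Theorem 6.2.** *Under Assumptions 3.2 and 3.3, Algorithm 2 satisfies*
$$\sup_{f\in\mathcal F}\mathbb E[\mathcal R(T)]=\mathcal O\Big(\sqrt{\log(NT)}\,\big(\mathcal R^*(T)+\sqrt T\big)+\bar\tau\Big).$$

*Proof Sketch.* A round of Algorithm 1 lasts $\mathcal O(r_n+\bar\tau)$ steps on average, and each step of an exploring round costs $\mathcal O(W_i)$. By Lemma 4.2, such a round shrinks the posterior probability of every level near $u_i$ at a rate proportional to $W_i$. A level can therefore absorb a total width of only $\mathcal O(\log(NT))$ before it is ruled out. Summing over levels, weighted by their inverse distance from the optimal value, bounds the expected total width by $\mathcal O(\Lambda)$. The number of rounds may be large, but their total cost is small. In Algorithm 2, each round halves the error, so the costs of waiting form a geometric series. Complete proofs are in the appendix. ∎

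**Corollary 6.3.**

1. *Under Assumptions 3.1 and 3.3, suppose that $\mathcal R^*(n)\le An^\gamma$ for all $n\le T$, where $A\ge1$ and $\gamma\in[1/2,1]$. Then expected regret $\mathcal O(A\Lambda^{1-\gamma}T^\gamma+\Lambda\bar\tau)$ is achievable.*
2. *Let $\mathcal F$ be a convex class of $[-1,1]$-valued functions on a compact subset of $\mathbb R^d$, with a common Hölder exponent and constant, observed in standard Gaussian noise. For every $\tau\le T$,*
$$\max\{\mathcal R^*(T),\ \tau\,\mathcal R^*(1)\}\ \le\ \mathcal R^*(T,\tau)\ \le\ \mathcal O\big(d\log^2(T)\,(\mathcal R^*(T)+\sqrt T+\tau)\big).$$
3. *If also $\mathcal F=-\mathcal F$, then expected regret $\mathcal O\big(\sqrt{d\log T}\,(\mathcal R^*(T)+\sqrt T)+\bar\tau\big)$ is achievable under Assumption 3.3.*

*In parts 2 and 3, the constants depend only on the Hölder parameters and the diameter of the domain.*

Part 3 applies to every kernel with $k(x,x)\le1$ and a Hölder continuous feature map. It replaces $\sqrt{\Gamma_k(T)T}$ in the bound of Vakili et al. (2023) by the kernel's own minimax regret, and it needs no tail assumption on the delays. It applies equally to norm balls that have no kernel.

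## 7 Lower Bounds

The remaining question is whether the factors involving $N$ are needed. They are, in each of the three settings.

**Theorem 7.1.** *There is an absolute constant $c>0$ such that each statement below holds for infinitely many $N$, for some $T$, some constant delay $\tau$, and some class $\mathcal F\subset[-1,1]^{\mathcal X}$ with standard Gaussian noise. Write $\lambda=\log N/\log\log N$.*

1. *$\mathcal F$ is convex, and $\mathcal R^*(T,\tau)\ge c\lambda\,(\mathcal R^*(T)+\sqrt T+\tau)$.*
2. *$\mathcal F$ is a norm ball, and $\mathcal R^*(T,\tau)\ge c\sqrt\lambda\,(\mathcal R^*(T)+\sqrt T)+c\lambda\tau$.*
3. *$\mathcal F$ is finite, and $\mathcal R^*(T,\tau)\ge cN^{1/3}(\log N)^{-3}\,(\mathcal R^*(T)+\sqrt T+\tau)$.*

*In parts 1 and 2, $\log T=\mathcal O(\log\log N)$.*

Part 1 matches Theorem 6.1 up to $(\log\log N)^2$, and part 2 matches Theorem 6.2 up to $\sqrt{\log\log N}$. Part 2 says more: the factor $\sqrt\lambda$ on the leading term remains necessary even if the delay term is allowed to grow to a small multiple of $\lambda\tau$. Part 3 shows that convexity cannot be dropped.

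## 8 Conclusion

The additive delay penalty of kernel bandits does not depend on kernels. It holds for every convex class, relative to that class's own minimax regret, at a price of about $\log N$. Symmetry lowers the price to about $\sqrt{\log N}$, and both prices are sharp in the worst case. Our lower bound for norm balls does not use a Hilbert norm, so we have not determined the sharp price for RKHS balls alone. Efficient implementations for specific classes also remain to be found.

## References

- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
- R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. NeurIPS, 2024.
- G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.
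- T. Desautels, A. Krause, J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. JMLR, 2014.
- D. Donoho. Statistical estimation and optimal recovery. Ann. Statist., 1994.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
- B. Howson, C. Pike-Burke, S. Filippi. Delayed feedback in generalised linear bandits revisited. AISTATS, 2023.
- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- E. Kaufmann, O. Cappé, A. Garivier. On Bayesian upper confidence bounds for bandit problems. AISTATS, 2012.
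- T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.
- G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. Found. Comput. Math., 2019.
- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- O. Schlisselberg, M. Zhang, Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
- S. Takeno, S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.
- S. Vakili, D. Ahmed, A. Bernacchia, C. Pike-Burke. Delayed feedback in kernel bandits. arXiv:2302.00392, 2023.
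- A. Verma, Z. Dai, B. K. H. Low. Bayesian optimization under stochastic delayed feedback. ICML, 2022.
- A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
- S. Walker. New approaches to Bayesian consistency. Ann. Statist., 2004.
- Y. Yang, H. Zhong, T. Wu, B. Liu, L. Wang, S. Du. A reduction-based framework for sequential decision making with delayed feedback. NeurIPS, 2023.

## Appendix A. Proofs

We first record the effect of delay on a round. We then prove the three lemmas, the upper bounds and the lower bounds, in that order.

**Delay.** The lengths of the rounds and the indices of the retained observations depend only on the delays. Given the delays, the retained observations of a round are therefore $b$ independent samples from its design.

In a round with quota $b$, the number of steps until $b$ of its delays are at most $\bar\tau$ has mean at most $2b$. These observations have all arrived $\bar\tau$ steps later. Hence, given the past, a round with design $p$ has expected regret at most
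$$(2b+\bar\tau)\,\Delta_{f_M}(p). \tag{1}$$
Stopping at time $T$ can only lower the regret, since gaps are nonnegative.

### A.1 Proof of Lemma 4.1

Write $r=r_n$. Since $r>\mathcal R^*(n)$, some algorithm for immediate feedback has expected regret at most $r$ over $n$ steps on every $M\in\mathcal M$. Run it for $m$ steps, and let $S$ be the total reward. Rewards have variance at most one, so $\mathbb E_M|S-mf_M^*|\le r+\sqrt m\le2r$. Therefore
$$\Pr\nolimits_M\big[\,|S-mf_M^*|>8r\,\big]\le1/4\qquad\text{for all }M\in\mathcal M. \tag{2}$$

Suppose first that $\bar M,G\in\mathcal M$. Let $p$ be the expected empirical distribution of the $m$ actions under $\bar M$. Then $\Delta_{\bar f}(p)\le r/m$. We show that
$$\sigma:=m\,H_p^2(G,\bar M)\le10^{-3}\quad\Longrightarrow\quad f_G^*\le\bar f^*+16r/m. \tag{3}$$

Work under $\bar M$. Let $(1+\xi_t)^2$, with $\xi_t\ge-1$, be the likelihood ratio of $G(X_t)$ to $\bar M(X_t)$ at the $t$-th observation. Put $h_t=H^2(G(X_t),\bar M(X_t))$. Given the past and $X_t$, the variable $\xi_t$ has mean $-h_t$ and second moment at most $2h_t$. Since $\mathbb E\sum_th_t=\sigma$,
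$$\mathbb E\sum_t\xi_t^2\le2\sigma,\qquad\mathbb E\Big|\sum_t\xi_t\Big|\le\sigma+\sqrt{2\sigma}.$$
By Markov's inequality, the event $\{\sum_t\xi_t^2\le1/16,\ |\sum_t\xi_t|\le1/4\}$ fails with probability at most $32\sigma+4(\sigma+\sqrt{2\sigma})<1/4$. On this event, $\log(1+\xi_t)\ge\xi_t-\xi_t^2$ for every $t$. The likelihood ratio of the whole run is then at least $e^{-5/8}>1/2$.

Let $\mathcal E=\{|S-m\bar f^*|\le8r\}$. By (2) for $\bar M$, we get $\Pr_G[\mathcal E]>\frac12(\frac34-\frac14)=\frac14$. By (2) for $G$, the event $\mathcal E$ must intersect $\{|S-mf_G^*|\le8r\}$. This proves (3), and hence case (b).

In case (a), convexity gives $\bar f,f_G\in\mathcal F$. Apply (3) to the Gaussian environments with these means. Since $H^2(\mathcal N(s,1),\mathcal N(s',1))\le(s-s')^2/8$, the condition $\|f_G-\bar f\|_p^2\le1/(125m)$ suffices.

Finally, the reward distributions of a mixture have second moment at most $2$. For two such distributions $P,Q$, Cauchy–Schwarz gives
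$$\Big(\int y\,(dP-dQ)\Big)^2\le\int(\sqrt{dP}-\sqrt{dQ})^2\int y^2(\sqrt{dP}+\sqrt{dQ})^2\le16H^2(P,Q).$$
Thus $H_p^2(G,\bar M)\le1/(2000m)$ implies $\|f_G-\bar f\|_p^2\le1/(125m)$. ∎

### A.2 Proof of Lemma 4.2

Assume $\mu(A)>0$, as otherwise there is nothing to prove. Let $\nu_j$ be the posterior after $j$ observations. The process $L_j=\nu_j(A)/\mu(A)$ is a nonnegative martingale with mean one. Put $h=1-\mathbb E\sqrt{L_b}$. We must show that $h\ge c_1W$.

Let $M_j$ be the mixture given by $\nu_j$. Let $M_j^A$ be the mixture given by $\nu_j(\cdot\mid A)$, with $M_j^A=M_j$ if $L_j=0$. By Bayes' rule, $L_{j+1}$ equals $L_j$ times the likelihood ratio of $M_j^A$ to $M_j$ at the next observation. Hence
$$\mathbb E\big[\sqrt{L_{j+1}}\mid\nu_j\big]=\sqrt{L_j}\,\big(1-H_p^2(M_j^A,M_j)\big).$$
Telescoping gives $h=\sum_{j<b}\mathbb E[\sqrt{L_j}\,H_p^2(M_j^A,M_j)]$. Fix an index $j$ whose term is at most $h/b$. Since $\sqrt{L_j}$ is a supermartingale,
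$$\Pr[L_j<1/4]\le4\,\mathbb E(1-\sqrt{L_j})^2=8\,(1-\mathbb E\sqrt{L_j})\le8h .$$

Now define an environment by averaging over the first $j$ observations:
$$G=\mathbb E\big[\mathbf 1\{L_j\ge1/4\}\,M_j^A+\mathbf 1\{L_j<1/4\}\,M_j\big].$$
This is a mixture of environments in the support of $\mu$. We have $\bar M=\mathbb E[M_j]$, so joint convexity gives
$$H_p^2(G,\bar M)\le\mathbb E\big[\mathbf 1\{L_j\ge1/4\}\,H_p^2(M_j^A,M_j)\big]\le2h/b. \tag{4}$$
When $L_j\ge1/4$, the mean reward of $M_j^A$ at $x$ is at least $v$. All means lie in $[-1,1]$, so
$$f_G(x)\ge v-16h\ge\bar f^*+W/2-16h. \tag{5}$$

Let $m=\lceil128r_n/W\rceil$. Then $m\le n$, $m\le130r_n/W$ and $16r_n/m\le W/8$. If $h>W/64$, we are done. Otherwise (5) gives $f_G^*\ge\bar f^*+W/4$, which violates the conclusion of Lemma 4.1. Its premise must therefore fail, and (4) yields
$$h>\frac b{4000\,m}\ge\frac W{520000}\ge c_1W.\qquad∎$$

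### A.3 Proof of Lemma 4.3

The function $a\bar f$ lies in $\mathcal F$. Let $p$ be its certificate with $m=n=T$. Then $a\Delta_{\bar f}(p)\le r_T/T=a\varepsilon$, which is the first claim.

Let $f\in\mathcal F$ satisfy $\|f\|_p\le1/(6\sqrt T)$. The function $a\bar f+f/2$ lies in $\mathcal F$, and $\|f/2\|_p^2\le1/(125T)$. Lemma 4.1 gives
$$a\bar f(x)+f(x)/2\le a\bar f^*+16a\varepsilon,$$
and so $f(x)\le32aD(x)$. Any $f\in\mathcal F$ can be scaled towards zero until it meets the norm condition. Therefore
$$f(x)\le32aD(x)\big(1+6\sqrt T\|f\|_p\big)\qquad\text{for all }f\in\mathcal F.$$

Let $\Psi$ be the compact convex set of functions $\psi$ that vanish outside the support of $p$ and have $\|\psi\|_p\le192a\sqrt TD(x)$. The last inequality says that
$$\sup_{f\in\mathcal F}\ \min_{\psi\in\Psi}\ \big(f(x)-\mathbb E_p[\psi f]\big)\le32aD(x).$$
The expression is affine in each argument. By the minimax theorem, one $\psi_x\in\Psi$ achieves this bound for all $f\in\mathcal F$. Applying it to $f$ and $-f$ bounds the absolute value. ∎

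### A.4 Proof of Theorem 6.1

Every round lasts at least $b$ steps, so $I=\lceil T/b\rceil$ rounds cover the horizon. We let all $I$ rounds run to completion. By (1), it suffices to show that, for a suitable random prior,
$$\sup_{M\in\mathcal M}\ \mathbb E_M\sum_{i\le I}\Delta_{f_M}(p_i)=\mathcal O(\Lambda+T/n). \tag{6}$$
The left side does not depend on the delays. In Steps 1–3, we fix a prior $\mu_1$, draw $M\sim\mu_1$ and write $f=f_M$. Let $\mathbb E_i$ denote expectation given the data retained before round $i$.

**Step 1 (Instantaneous regret).** The definition of $u_i$ and a union bound over actions show that $f^*\ge u_i+1/T$ has posterior probability at most $1/T$. Hence
$$\mathbb E_i(f^*-u_i)_+\le3/T. \tag{7}$$
It follows that
$$\mathbb E_i\Delta_f(p_i)=\mathbb E_if^*-\bar f_i^*+\Delta_{\bar f_i}(p_i)\le W_i+3/T+\Delta_{\bar f_i}(p_i).$$
In an exploring round, $\Delta_{\bar f_i}(p_i)\le W_i$. In any other round, $\Delta_{\bar f_i}(p_i)=0$ and $W_i<128r_n/n$. Since $1\le r_n\le3n$, we have $1/T\le r_n/n$ and $Ir_n/n\le T/n+3$. Therefore
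$$\mathbb E\sum_{i\le I}\Delta_f(p_i)\le2\,\mathbb E\sum_{i\text{ exploring}}W_i+\mathcal O(T/n). \tag{8}$$

**Step 2 (Total width charged to one level).** Say that round $i$ *charges* the level $v\in\mathcal V$ if it is exploring and $u_i-W_i/2\le v\le u_i$. Let $Q_i(v)$ be the sum of $W_j$ over the rounds $j<i$ that charge $v$, and let $Q(v)=Q_{I+1}(v)$.

A charged level satisfies $v\ge\bar f_i^*+W_i/2$. Apply Lemma 4.2 in rounds that charge $v$, and Jensen's inequality in the others. This shows that, for each $x$ and $v$,
$$\sqrt{w_i(x,v)}\ \exp\big(c_1Q_i(v)\big)$$
is a nonnegative supermartingale with initial value at most one.

Suppose that $Q(v)>s+2$ for some $s\ge0$, and let $i$ be the last round that charges $v$. Then $Q_i(v)>s$, because $W_i\le2$. Since $v\le u_i$, some $x$ has $w_i(x,v)>1/(NT)$. The maximal inequality for nonnegative supermartingales and a union bound over $(x,v)$ give
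$$\Pr\big[\max_vQ(v)>s+2\big]\le N(2T+1)\sqrt{NT}\,e^{-c_1s}.$$
Integrating this tail gives
$$\mathbb E\max_vQ(v)=\mathcal O(\log(NT)). \tag{9}$$

**Step 3 (Summing over levels).** In an exploring round, $W_i\ge128/T$. Using $\mathbb E_if^*\ge\bar f_i^*$ and (7),
$$\mathbb E_i|u_i-f^*|=\mathbb E_i(u_i-f^*)+2\,\mathbb E_i(f^*-u_i)_+\le W_i+6/T\le2W_i .$$
Call an exploring round *tight* if $|u_i-f^*|\le4W_i$. By Markov's inequality, it is tight with conditional probability at least $1/2$. Hence
$$\mathbb E\sum_{i\text{ exploring}}W_i\le2\,\mathbb E\sum_{i\text{ tight}}W_i .$$

Give the level $v$ the weight $\omega(v)=1/(1+T|v-f^*|)$. The weights sum to $\mathcal O(\log T)$. A tight round charges at least $TW_i/2$ levels. Each is within $4.5W_i$ of $f^*$, so it has weight at least $1/(5TW_i)$. The levels charged by a tight round thus have total weight at least $1/10$, and
$$\sum_{i\text{ tight}}W_i\le10\sum_v\omega(v)Q(v)=\mathcal O(\log T)\cdot\max_vQ(v).$$
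Together with (8) and (9), this bounds $\mathbb E\sum_{i\le I}\Delta_f(p_i)$ by a number $B=\mathcal O(\Lambda+T/n)$ that does not depend on the prior.

**Step 4 (From priors to the worst case).** Fix $\eta>0$. In both cases of Assumption 3.1, there is a finite set $\mathcal M_0\subset\mathcal M$ with the following property. Every $M\in\mathcal M$ is within $\eta$ of some member of $\mathcal M_0$ at every action, both in total variation and in mean reward.

For a prior $\mu$ on $\mathcal M_0$, let $z_\mu\in\mathbb R^{\mathcal M_0}$ have coordinates $\mathbb E_M\sum_{i\le I}\Delta_{f_M}(p_i)$, where Algorithm 1 is run with prior $\mu$. Steps 1–3 show that $\langle\mu,z_\mu\rangle\le B$ for every $\mu$. By the minimax theorem, some finite convex combination of the vectors $z_\mu$ has all coordinates at most $B+1$. Choose the prior at random according to this combination.

The sum in (6) is at most $2I$, and the designs depend on at most $Ib$ observations. Replacing a member of $\mathcal M_0$ by an environment within $\eta$ of it changes the expectation by at most $2I\eta+2I^2b\eta$. (If the data have probability zero under the prior, the algorithm plays a fixed action from then on.) Taking $\eta$ small proves (6). ∎

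### A.5 Proof of Theorem 6.2

We use the following guarantee for median-of-means (Lugosi and Mendelson, 2019). There is an absolute constant $C$ such that, for $\delta\le1/2$, given $b\ge C\log(1/\delta)$ i.i.d. samples of variance at most $s^2$, the estimate is within $Cs\sqrt{\log(1/\delta)/b}$ of the mean with probability at least $1-\delta$.

**Step 1 (Estimation error in a round).** The variable $\psi_x(X)y$ has mean $\mathbb E_{p_j}[\psi_xf]$ and variance at most $2\|\psi_x\|_{p_j}^2$. Take $\delta=(NT)^{-2}$. Since $r_T\ge\sqrt T$, we have $Ta_j^2\ge1/16$, so $b_j\ge K\ell/16$ is large enough. By Lemma 4.3, with probability at least $1-\delta$,
$$|\hat f(x)-f(x)|\le32a_jD_j(x)+\mathcal O\big(a_j\sqrt{T\ell/b_j}\big)D_j(x)\le D_j(x)/24 .$$
The last inequality holds for large $K$, because $a_j\le1/K$ and $a_j\sqrt{T\ell/b_j}\le K^{-1/2}$. There are $\mathcal O(\log T)$ rounds. The event that this bound fails for some round and action thus contributes $\mathcal O(1)$ to the expected regret.

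**Step 2 (Instantaneous regret).** We show by induction that, if no failure occurs before round $j$, then
$$|\bar f_j(x)-f(x)|\le\tfrac14\big(\Delta_f(x)+\varepsilon_j\big)\qquad\text{for all }x. \tag{10}$$
This holds for $j=0$. It implies $|\bar f_j^*-f^*|\le\varepsilon_j/4$, and hence
$$|\Delta_{\bar f_j}(x)-\Delta_f(x)|\le\tfrac14\Delta_f(x)+\tfrac12\varepsilon_j. \tag{11}$$
If round $j$ has no failure, then $f$ is a valid choice in line 4, so a valid $\bar f_{j+1}$ exists. It satisfies
$$|\bar f_{j+1}-f|\le\tfrac1{12}D_j\le\tfrac1{12}\big(\tfrac54\Delta_f+\tfrac32\varepsilon_j\big)\le\tfrac14\big(\Delta_f+\varepsilon_{j+1}\big).$$
This proves (10). From (11) and $\Delta_{\bar f_j}(p_j)\le\varepsilon_j$, we get $\Delta_f(p_j)\le2\varepsilon_j$. Also by (11), a maximiser of $\bar f_j$ has gap at most $\varepsilon_j$.

**Step 3 (Cumulative regret).** Rounds are run only while $\varepsilon_j\ge K\sqrt\ell\,r_T/T$. By (1), their expected regret before any failure is at most
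$$\sum_j2\varepsilon_j(2b_j+\bar\tau)=\mathcal O\Big(\sum_j\frac{\ell\,r_T^2}{T\varepsilon_j}+\bar\tau\sum_j\varepsilon_j\Big)=\mathcal O\big(\sqrt\ell\,r_T+\bar\tau\big),$$
since both sums are geometric. The final action has gap less than $K\sqrt\ell\,r_T/T$, which adds $\mathcal O(\sqrt\ell\,r_T)$. ∎

### A.6 Proof of Corollary 6.3

Part 1 is trivial if $\Lambda>T$. Otherwise take $n=\lceil T/\Lambda\rceil$ in Theorem 6.1.

For parts 2 and 3, choose a finite net $\mathbb X$ with $\log|\mathbb X|=\mathcal O(d\log T)$ such that rounding to $\mathbb X$ changes every $f\in\mathcal F$ by at most $1/T$. Rounding the actions of an algorithm changes the law of its observations by at most $1/(2\sqrt T)$ in total variation, by Pinsker's inequality. The minimax regret on $\mathbb X$ is therefore at most $\mathcal R^*(T)+\sqrt T+1$. Apply the theorems on $\mathbb X$. Comparing with the best point of the whole domain adds at most one.

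For the lower bound, a learner with immediate feedback can simulate a delay, so $\mathcal R^*(T,\tau)\ge\mathcal R^*(T)$. Moreover, the first $\tau$ actions are chosen without feedback. Their average distribution is a one-step strategy, so their worst-case regret is at least $\tau\mathcal R^*(1)$. ∎

### A.7 Proof of Theorem 7.1

Let $L$ be a large power of four. In all three parts, $T=L\tau$. Split time into $L$ blocks of length $\tau$. Under delay $\tau$, the actions in a block depend only on observations from earlier blocks.

**Step 1 (The classes for parts 1 and 2).** Put $T=L^7\log_2L$ and $k=\lceil20\log_2(T+1)\rceil$. Identify the field $\mathbb F$ of size $2^k$ with $\{0,1\}^k$. Let $Z=\{0,1\}^{kL}$. We also read each $z\in Z$ as a polynomial of degree less than $L$ over $\mathbb F$, with values $z(i)$. Write $v\preceq z$ if the string $v$ is a prefix of $z$.

Both classes have a *leaf* action for every $z'\in Z$, with $f_z(z')=\mathbf 1\{z=z'\}$. The other actions are as follows, where $v$ ranges over binary strings of length at most $kL$.

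- **Class I** has *probes* $v$, with $f_z(v)=\mathbf 1\{v\preceq z\}-1$. Here $\mathcal F=\operatorname{conv}\{f_z:z\in Z\}$.
- **Class II** has *probes* $(i,w,v)$ and *weak actions* $(i,a)$, where $i,w,a\in\mathbb F$, with
$$f_z(i,w,v)=L^{-1}\,\mathbf 1\{z(i)=w,\ v\preceq z\},\qquad f_z(i,a)=L^{-3}(-1)^{\langle a,z(i)\rangle}.$$
The inner product is that of bit strings. Here $\mathcal F=\operatorname{conv}\{\pm f_z:z\in Z\}$.

In both classes $\log N=\Theta(L\log L)$. Thus $\lambda=\Theta(L)$ and $\log T=\mathcal O(\log\log N)$.

**Step 2 (With delay, the regret is at least $T/4$).** Let $f=f_z$ with $z$ uniform on $Z$. Call a probe a *hit* if its indicator equals one. The learner *wins* when it plays the leaf $z$ or, in Class II, when it has made hits with $L$ distinct values of $i$.

Let $P$ be the joint law of $z$ and the interaction. Let $P_0$ be the same law with the means of all weak actions set to zero. Under $P_0$, fix the noise variables and the learner's randomness. For each $z$ on which the learner wins, record:

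- the winning time;
- for each block before the winning block, the time of a hit with the longest string $v$, or $0$ if there is none;
- in Class II, the time of the first hit for each value of $i$, up to the winning time.

After padding with zeros, this record consists of $2L+1$ numbers in $\{0,\dots,T\}$.

The record determines $z$. Suppose that the observations before some block have been reconstructed, so that its actions are known. If it precedes the winning block, its leaves and weak actions have mean zero. A probe in it is a hit exactly when its string is a prefix of the block's recorded string and, in Class II, its pair $(i,w)$ belongs to a first hit recorded in this block or earlier. So the observations of this block can be reconstructed too. In the winning block, the record identifies either the leaf $z$ or $L$ values of the polynomial $z$.

It follows that
$$P_0[\text{win}]\le(T+1)^{2L+1}2^{-kL}\le(T+1)^{-17L}.$$
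We also have $\mathrm{KL}(P\|P_0)\le TL^{-6}/2=\frac12L\log_2L$. The data processing inequality gives
$$P[\text{win}]\le\frac{\frac12L\log_2L+\log2}{17L\log(T+1)}\le\frac12 .$$
Every action other than the leaf $z$ has gap at least $1/2$. Hence $\mathcal R^*(T,\tau)\ge T/4$.

In the next two steps, feedback is immediate and all estimates are sample means. The factors $\log T$ in the sample sizes make all estimates accurate with probability at least $1-1/T$, so failures contribute $\mathcal O(1)$ regret.

**Step 3 (Without delay, Class I has regret $\mathcal O(T/L)$).** Write $f=\sum_z\alpha_zf_z$, where $\alpha$ is a probability vector. The probe $v$ has mean $\alpha(v)-1\le0$, where $\alpha(v)=\sum_{z\succeq v}\alpha_z$. So some leaf is optimal.

Search the binary tree one depth at a time, starting from the root. Estimate $\alpha(v)$ to within $1/(4L)$ for the children of all retained strings. Retain those with estimate at least $1/(2L)$. At most $4L$ strings are retained at each depth, including all with $\alpha(v)\ge1/L$.

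The search takes $\mathcal O(kL\cdot L\cdot L^2\log T)=\mathcal O(T/L)$ steps. Afterwards, play the retained leaf with the largest estimate, or any leaf if none is retained. Its gap is at most $1/L$. Thus $\mathcal R^*(T)+\sqrt T+\tau=\mathcal O(T/L)$, which with Step 2 proves part 1.

**Step 4 (Without delay, Class II has regret $\mathcal O(T/\sqrt L)$).** Write $f=\sum_z\alpha_zf_z$ with $\sum_z|\alpha_z|\le1$. Let $z^\circ$ maximise $\alpha_z$, let $\alpha^\circ$ be the maximum, and put $\epsilon=L^{-1/2}$.

Draw $i\in\mathbb F$ uniformly. Distinct polynomials agree at fewer than $L$ points. By Markov's inequality, with probability at least $1-1/T$,
$$\sum_{z\ne z^\circ:\ z(i)=z^\circ(i)}|\alpha_z|\le\epsilon/8. \tag{12}$$
Put $\beta_w=\sum_{z:\,z(i)=w}\alpha_z$. For $\eta=1,\frac12,\frac14,\dots,\epsilon$, run the following stage.

1. Play $\mathcal O(L^6\eta^{-2}\log T)$ weak actions $(i,a)$ with $a$ uniform. For a reward $y$, the variable $L^3y(-1)^{\langle a,w\rangle}$ has mean $\beta_w$ and is sub-Gaussian with parameter $\mathcal O(L^3)$. This estimates all $2^k$ values $\beta_w$ to within $\eta/8$. Keep the at most $3/\eta$ values of $w$ with estimate at least $\eta/2$.
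2. For each kept $w$, descend from the root to a leaf. At each node, estimate $Lf(i,w,v)$ to within $\eta/8$ for both children $v$, and move to the child with the larger estimate.
3. Estimate the reward of each leaf found to within $\epsilon$. If the largest estimate is at least $2\eta$, commit to that leaf until time $T$.

If no stage commits, play any weak action until time $T$.

Suppose that $\alpha^\circ\ge\eta$. By (12), the value $w=z^\circ(i)$ is kept. During its descent, the correct child has estimate at least $3\eta/4$ and the other child has estimate at most $\eta/4$. So the stage finds $z^\circ$.

Probes and weak actions have mean at most $1/L$ in absolute value. If stage $\eta$ commits, then $\alpha^\circ\ge2\eta-\epsilon\ge\eta$. Thus $z^\circ$ is optimal and was found, and the chosen leaf has gap at most $2\epsilon$. If stage $\eta$ does not commit, then $\alpha^\circ\le3\eta$. Consequently, weak actions have gap $\mathcal O(\eta)$ during stage $\eta$, and gap $\mathcal O(\epsilon)$ after the last stage.

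Items 2 and 3 take $\mathcal O(L^{4.5}\log^2T)$ steps in total. The regret is therefore
$$\mathcal O\Big(\sum_\eta\frac{L^6\log T}\eta+L^{4.5}\log^2T+\epsilon T\Big)=\mathcal O(T/\sqrt L).$$
Hence $\sqrt L\,(\mathcal R^*(T)+\sqrt T)+L\tau=\mathcal O(T)$, which with Step 2 proves part 2.

**Step 5 (A class that is not convex).** Now put $\tau=L$, $T=L^2$ and $J=4L^2$. An instance is a list of maps $\phi_1,\dots,\phi_L:[J]\to[J]$. Put $s_1=1$ and $s_{l+1}=\phi_l(s_l)$.

For each layer $l\le L$ and position $a\in[J]$, there are $\log_2J$ actions whose means, in $\{-1,0\}$, encode $\phi_l(a)$. Layer $L+1$ has one action at each position $a$, with mean $\mathbf 1\{a=s_{L+1}\}$. Thus $N=\Theta(L^3\log L)$. With immediate feedback, following the path gives $\mathcal R^*(T)=\mathcal O(L\log^2L)$.

For the lower bound, draw $s_2,\dots,s_{L+1}$ and all entries of the maps independently and uniformly. Then overwrite $\phi_l(s_l)$ with $s_{l+1}$ for every $l$. Consider a modified game in which, during block $l$, only the layers up to $l$ have been overwritten and layer $L+1$ has mean zero.

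In the modified game, the actions of block $l$ are independent of $s_{l+1},\dots,s_{L+1}$. The two games agree unless, in some block $l$, the learner plays position $s_{l'}$ of a layer $l'>l$. This has probability at most $T/J=1/4$. Otherwise the optimal action is never played, and each step costs at least one. Hence $\mathcal R^*(T,\tau)\ge3L^2/4$, while $\mathcal R^*(T)+\sqrt T+\tau=\mathcal O(L\log^2L)$. This proves part 3. ∎
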